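\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{bm,amsthm,braket,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\p}{\boldsymbol{p}}

\begin{document}

\title{Minimax Homodyne Tomography of Arbitrary Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Homodyne detection samples the tomogram of a continuous-variable state, that is, the family of its quadrature probability densities. Existing integrated error bounds for non-Gaussian states assume a photon-number cutoff, an energy bound, or some other localization in phase space. We show that the tomogram can be learned with no assumption at all. Over the set of all $m$-mode states, the minimax mean integrated squared error from $T$ measurements is $T^{-1/2}$ up to logarithms, for every $m$, and no collective measurement does better. We find the rate in every $L_p$ norm: uniform learning is possible exactly for $1<p<3$. For states that have suffered any fixed amount of loss, the minimax squared Hilbert--Schmidt error is $T^{-2/3}$ up to logarithms, with no bound on the energy, and we determine its dependence on the loss. Purities, overlaps and higher moments of these states can be estimated with mean squared error $O(1/T)$. Sample averages cannot learn the tomogram uniformly. Our estimator is nonlinear and uses positivity to discard subspaces one after another.
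\end{abstract}

\maketitle

\textit{Introduction.} Homodyne detection is the standard way to characterize a continuous-variable (CV) quantum state. It draws samples from the tomogram, and the tomogram determines the state~\cite{vogel,mancini,lvovsky}. Markovich, Liu and Tura~\cite{mlt} applied kernel methods to these samples, with the aim of learning non-Gaussian states and their trace characteristics without prior information. They obtain mean squared error (MSE) $\tilde O(1/T)$ for single matrix elements and for overlaps, where $T$ is the number of copies. Their error analysis does use prior information, however. The characteristic function (CF) must decay, and it must vary slowly enough to be sampled on a grid (see Ref.~\cite{orlov} for explicit hypotheses). The second condition localizes the state in phase space.

Localization enters every integrated error bound for homodyne tomography of general non-Gaussian states that we know of. Classical shadows use a photon-number cutoff or an energy bound~\cite{gandhari,becker}, as do trace-distance bounds for arbitrary measurements~\cite{mele}. In mathematical statistics, smoothness of the Wigner function gives pointwise and sup-norm rates~\cite{guta,bga,lounici}, while $L_2$ upper bounds assume decay of the Fock matrix elements~\cite{aubry,alquier}. Guarantees that are essentially independent of the energy have recently been found for Gaussian states~\cite{bittel,loglog,optgauss}, which form a parametric family. Classical statistics suggests that some restriction is unavoidable, since no density estimator has a convergence rate valid for all densities~\cite{devroye}.

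In this Letter we show that quantum tomograms do have such a rate, and we determine it. For $m$ modes, let $\X_\theta$ be the tuple of quadratures $\q_i\cos\theta_i+\p_i\sin\theta_i$, with $[\q_i,\p_i]=i$. The tomogram $\W_\rho(x|\theta)$ is their joint density. We observe $T$ independent samples $y=(x,\theta)$, with $\theta$ uniform on $[0,\pi)^m$, and measure errors by
\begin{equation}
\|f\|_{L_p}^p=\int_{[0,\pi)^m}\frac{d\theta}{\pi^m}\int_{\mathbb R^m}|f(x|\theta)|^p\,dx .
\end{equation}
Throughout, $T\ge3$ and $\ell=\log T$. The positive constants $C,c$ depend only on $m$, unless a subscript says otherwise. Hats denote estimators.

\begin{thm}\label{t:main}(Learning the tomogram of any state)
For $1\le p\le3$ put $a_p=\min\{p-1,3-p\}$. There is a state-valued estimator $\hat\rho$, the same for all $p$, such that
\begin{equation}\label{e:main}
\sup_\rho\E\|\W_{\hat\rho}-\W_\rho\|_{L_p}^p\le C\Big(\frac{\ell^{2m+2}}{\sqrt T}\Big)^{a_p},
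\end{equation}
where the supremum is over all $m$-mode states. Every estimator of the tomogram has worst-case risk at least $cT^{-a_p/2}$. For $p\le2$, this lower bound holds for every joint measurement of the $T$ copies. For $p>3$ the minimax risk is infinite.
\end{thm}

Thus the mean integrated squared error is $\tilde\Theta(T^{-1/2})$. The exponent does not deteriorate with $m$, in contrast to multivariate kernel density estimation. Total variation ($p=1$) is exactly the endpoint at which uniform learning fails.

The $L_2$ distance between tomograms also controls fidelities. For one mode and every pure target $\psi$, with $V_\psi=\mathrm{Var}_\psi\q+\mathrm{Var}_\psi\p$,
\begin{equation}\label{e:fid}
|\bra\psi(\hat\rho-\rho)\ket\psi|^2\le\pi\sqrt{2V_\psi}\,\|\W_{\hat\rho}-\W_\rho\|_{L_2}^2 .
\end{equation}
One data set therefore gives the fidelities with all pure targets simultaneously, with error $\tilde O((V_\psi/T)^{1/4})$, whatever the measured state is.

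The proof of Theorem~\ref{t:main} rests on an estimator for a Gaussian smoothing of an arbitrary state (Theorem~\ref{t:core}). The same estimator gives the minimax Hilbert--Schmidt rate for lossy states (Theorem~\ref{t:hs}), and the parametric rate for their trace characteristics (Theorem~\ref{t:trace}). All proofs are in the Supplemental Material.

\textit{Subspace Elimination.} With random phases, pattern functions, classical shadows and fixed-bandwidth kernel estimators all average a fixed function of the samples. Such averages cannot give Theorem~\ref{t:main}.

\begin{thm}\label{t:lin}(Failure of sample averages)
Let $\hat\W=T^{-1}\sum_l g(y_l)$, where the $L_2$-valued function $g$ may depend on $T$. The supremum of $\E\|\hat\W-\W_\rho\|_{L_2}^2$ over coherent states is at least $(2\pi)^{-m/2}$, which is the risk of the estimator $\hat\W=0$.
\end{thm}

We use a kernel estimator only as a building block. The CF of an operator $A$ is $\phi_A(z)=\tr[Ae^{i\sum_i(\mu_i\q_i+\nu_i\p_i)}]$, with $z_i=(\mu_i,\nu_i)$. Given bandwidths $h=(h_1,\dots,h_m)$, let $v=\prod_ih_i$. Let $\N_h$ be the random displacement channel that multiplies the CF by $e^{-\sum_ih_i^2|z_i|^2/2}$. The state $\sigma=\N_h(\rho)$ is the mean of the filtered back-projection kernel
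\begin{equation}\label{e:K}
K_y=\bigotimes_{i=1}^m\frac1{h_i^2}F\Big(\frac{\X_{\theta_i}-x_i}{h_i}\Big),
\end{equation}
where $F(u)=\int_0^\infty re^{-r^2/2}\cos(ru)\,dr$. The Hilbert--Schmidt norm $\|K_y\|_2$ is infinite, so $K_y$ must be compressed to a subspace. Our main analytic estimate is
\begin{equation}\label{e:key}
\E\|\Pi K_y\Pi\|_2^2\le C\ell^m\,v^{-2}\operatorname{rank}\Pi,
\end{equation}
valid for \emph{every} state and \emph{every} finite-rank projection $\Pi$, provided all $h_i\ge1/T$. It follows from an uncertainty relation for intervals~\cite{donoho}. The duality argument is modeled on those for the Kakeya maximal function~\cite{cordoba} and for Strichartz estimates of orthonormal systems~\cite{flls}.

By Eq.~\eqref{e:key}, inside any subspace the variance is $\tilde O(v^{-2})$ in most directions. In those directions we can check whether $\sigma$ has appreciable weight. If it does not, positivity bounds the corresponding coherences as well, however noisy their direct estimates would be. We discard these directions and apply Eq.~\eqref{e:key} to what remains.

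Precisely, split the data into $J+2$ batches of size $n$, with $J=O(\ell)$. A bar denotes the average over a fresh batch.
\begin{enumerate}
\item Let $\Pi_0$ be the spectral projection of $\overline{|K_y|}$ above $2/(nv^2)$. If its rank exceeds $T^{5m+3}$, set $\Pi_0=0$.
\item For $j=1,\dots,J$, put $M_y=\Pi_{j-1}K_y\Pi_{j-1}$. Let $\Pi_j$ be the spectral projection of $\overline{M_y+tM_y^2}$ above $2\lambda$.
\item Output $\hat\sigma=\Pi_J\overline{K_y}\,\Pi_J$.
\end{enumerate}
The parameters $J,t,\lambda$ depend only on $m$, $T$ and $v$. The use of operator-norm confidence bounds together with positivity is familiar from projected least squares~\cite{gkkt}, and the rounds resemble action elimination for bandits~\cite{evendar}.

\begin{thm}\label{t:core}(Convergence of subspace elimination)
For all $h\in[1/T,T]^m$ and every state $\rho$,
\begin{equation}
\E\|\hat\sigma-\N_h(\rho)\|_2^2\le C\ell^{m+2}\min\{(v^2T)^{-\frac12},(v^3T)^{-\frac23}\}.
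\end{equation}
\end{thm}

Frequencies $|z_i|\approx1/h_i$ enter the squared $L_2$ norm of the tomogram with weight $v$. This cancels the factor $1/v$ in the first bound, which is why the exponent in Theorem~\ref{t:main} does not depend on $m$.

\textit{Lossy States and Trace Characteristics.} For a scalar $0<h\le1$, let $\G_h$ be the set of states with
\begin{equation}
|\phi_\rho(z)|\le e^{-h^2|z|^2/2}\quad\text{for all }z\in\mathbb R^{2m}.
\end{equation}
This is a normalized form of the Gaussian-tail condition of Ref.~\cite{mlt}, and it places no bound on the energy. After a loss channel of transmissivity $\eta<1$ on each mode, \emph{every} state lies in $\G_h$ with $h^2=(1-\eta)/2$.

\begin{thm}\label{t:hs}(Minimax rate for lossy states)
Let
\begin{equation}
\epsilon_T(h)=\min\{1,\ (h^{2m}T)^{-1/2},\ (h^{3m}T)^{-2/3}\}.
\end{equation}
Then
\begin{equation}
c\,\ell^{-4/3}\epsilon_T(h)\le\inf_{\hat\rho}\sup_{\rho\in\G_h}\E\|\hat\rho-\rho\|_2^2\le C\ell^{C}\epsilon_T(h).
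\end{equation}
The upper bound is attained with $\hat\rho\in\G_h$. The lower bound holds even if the phases are chosen adaptively.
\end{thm}

Hilbert--Schmidt accuracy $\varepsilon$, or equivalently $L_2$ accuracy of the Wigner function, thus costs $\tilde\Theta(\min\{h^{-2m}\varepsilon^{-4},h^{-3m}\varepsilon^{-3}\})$ copies for small $\varepsilon$. In particular, the nearly parametric pointwise rates~\cite{guta,mlt,orlov} do not extend to integrated error under smoothness alone. Trace characteristics are easier.

\begin{thm}\label{t:trace}(Parametric rate for trace characteristics)
Let $d\ge2$ and $\rho_1,\dots,\rho_d\in\G_h$. Given $T$ samples of each state, $\Phi=\tr(\rho_1\cdots\rho_d)$ has an estimator with
\begin{equation}
\E|\hat\Phi-\Phi|^2\le C_d\Big[\frac{\log^{m/2}(e/h)}{h^{2m}T}+\ell^{C}\epsilon_T(h)^2\Big].
\end{equation}
The right side is $\tilde O(h^{-2m}/T)$, and it is $O(1/T)$ for fixed $h$. The uniform rate $O(1/T)$ persists under additive Gaussian detector noise of known variance $\gamma^2<h^2/\max\{3,d-1\}$.
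\end{thm}

Taking equal states and splitting the sample gives the purity and all moments $\tr\rho^d$. A rate $1/T$ for the one-mode purity over a smoothness class is stated in Ref.~\cite{meziani}. The statistic defined there [Eq.~(10) of the arXiv version] does not use the recorded phases, so it sees only the phase-averaged state.

\textit{Examples.} Consider the detector model $Z=\kappa X_{\mu,\nu}+(1-\kappa)Y$ used in Ref.~\cite{mlt}, with standard normal $Y$ and gain $r=\sqrt{\mu^2+\nu^2}$. Then $Z/(\kappa r)$ is an ideal sample of $\N_\gamma(\rho)$, where $\gamma=(1-\kappa)/(\kappa r)$. Theorems~\ref{t:main}, \ref{t:hs} and~\ref{t:trace} apply to this detected state with no hypothesis on $\rho$. Moreover, for every $\rho$,
\begin{equation}\label{e:noise}
\|\W_{\N_\gamma(\rho)}-\W_\rho\|_{L_2}^2\le C\gamma .
\end{equation}
Preamplification~\cite{leonhardt} with gain of order $\sqrt T$ therefore preserves the rate of Theorem~\ref{t:main} for the noiseless tomogram.

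Theorem~\ref{t:hs} also gives trace-distance bounds that involve only the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\rho$. Since $\rho-\hat\rho\le\rho$, monotonicity of eigenvalues gives $\frac12\|\hat\rho-\rho\|_1\le\sqrt k\,\|\hat\rho-\rho\|_2+\sum_{j>k}\lambda_j$ for every $k$. A superposition of $k$ coherent states has rank at most $k$ after loss. The lossy state is thus learned to trace distance $\varepsilon$ from $\tilde O(k^{3/2}h^{-3m}\varepsilon^{-3})$ samples, for arbitrarily large amplitudes. The estimator needs neither $k$ nor the form of the state.

\textit{Conclusions.} The tomogram of every quantum state can be learned at a universal rate, and for $1<p\le2$ homodyne detection is optimal among all measurements up to logarithms. After any loss, the density operator and its trace characteristics can be learned without an energy bound. We have not optimized the logarithms, the dependence of the constants on $m$, or the running time. We also do not know whether adaptive phases improve Theorem~\ref{t:main} for $p>2$.

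\begin{thebibliography}{99}
\bibitem{vogel} K. Vogel and H. Risken, Phys. Rev. A \textbf{40}, 2847 (1989).
\bibitem{mancini} S. Mancini, V. I. Man'ko, and P. Tombesi, Phys. Lett. A \textbf{213}, 1 (1996).
\bibitem{lvovsky} A. I. Lvovsky and M. G. Raymer, Rev. Mod. Phys. \textbf{81}, 299 (2009).
\bibitem{mlt} L. Markovich, X. Liu, and J. Tura, arXiv:2508.06431.
\bibitem{orlov} V. A. Orlov and L. A. Markovich, arXiv:2608.22379.
\bibitem{gandhari} S. Gandhari, V. V. Albert, T. Gerrits, J. M. Taylor, and M. J. Gullans, arXiv:2211.05149.
\bibitem{becker} S. Becker, N. Datta, L. Lami, and C. Rouz\'e, arXiv:2211.07578.
\bibitem{mele} F. A. Mele \emph{et al.}, arXiv:2405.01431.
\bibitem{guta} M. Gu\c{t}\u{a} and L. Artiles, arXiv:math/0611117.
\bibitem{bga} C. Butucea, M. Gu\c{t}\u{a}, and L. Artiles, Ann. Statist. \textbf{35}, 465 (2007).
\bibitem{lounici} K. Lounici, K. Meziani, and G. Peyr\'e, arXiv:1506.06941.
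\bibitem{aubry} J.-M. Aubry, C. Butucea, and K. Meziani, arXiv:0804.2434.
\bibitem{alquier} P. Alquier, K. Meziani, and G. Peyr\'e, Inverse Problems \textbf{29}, 075017 (2013).
\bibitem{bittel} L. Bittel, F. A. Mele, J. Eisert, and A. A. Mele, arXiv:2508.14979.
\bibitem{loglog} S. Chen, W. Gong, Q. Ye, and Z. Zhang, arXiv:2607.12983.
\bibitem{optgauss} S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter, and F. Witteveen, arXiv:2607.11847.
\bibitem{devroye} L. Devroye, Z. Wahrsch. Verw. Gebiete \textbf{62}, 475 (1983).
\bibitem{donoho} D. L. Donoho and P. B. Stark, SIAM J. Appl. Math. \textbf{49}, 906 (1989).
\bibitem{cordoba} A. C\'ordoba, Amer. J. Math. \textbf{99}, 1 (1977).
\bibitem{flls} R. L. Frank, M. Lewin, E. H. Lieb, and R. Seiringer, J. Eur. Math. Soc. \textbf{16}, 1507 (2014).
\bibitem{gkkt} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp, J. Phys. A \textbf{53}, 204001 (2020).
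\bibitem{evendar} E. Even-Dar, S. Mannor, and Y. Mansour, J. Mach. Learn. Res. \textbf{7}, 1079 (2006).
\bibitem{meziani} K. Meziani, arXiv:math/0611512.
\bibitem{leonhardt} U. Leonhardt and H. Paul, Phys. Rev. Lett. \textbf{72}, 4086 (1994).
\bibitem{ozawa} T. Ozawa and Y. Tsutsumi, Differential Integral Equations \textbf{11}, 201 (1998).
\bibitem{strichartz} R. S. Strichartz, Duke Math. J. \textbf{44}, 705 (1977).
\bibitem{pisier} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle (1980--81).
\bibitem{douglas} R. G. Douglas, Proc. Amer. Math. Soc. \textbf{17}, 413 (1966).
\bibitem{minsker} S. Minsker, Ann. Statist. \textbf{46}, 2871 (2018).
\bibitem{tropp} J. A. Tropp, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{bickel} P. J. Bickel and Y. Ritov, Sankhy\=a A \textbf{50}, 381 (1988).
\bibitem{haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
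\bibitem{grochenig} K. Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis} (Birkh\"auser, 2001), Chap.~6.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chap.~9.
\end{thebibliography}

\appendix
\onecolumngrid

\section*{S1. Tomograms and Characteristic Functions of Arbitrary States}

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_k$ is the Schatten norm. Expectations of bounded operators are weak integrals. We may assume that $T$ exceeds a constant depending on $m$. For smaller $T$, the upper bounds hold for constant estimators, and the lower bounds follow because the minimax risk decreases with $T$.

\subsection*{1.1. Parseval Relations}

Write $z_i=r_i(\cos\theta_i,\sin\theta_i)$ with $r_i\in\mathbb R$, and put $|z|_\times=\prod_i|z_i|$. Then $dz=|z|_\times\,dr\,d\theta$ and $\phi_A(z)=\int\W_A(x|\theta)e^{ir\cdot x}dx$. We use the inversion formula $A=(2\pi)^{-m}\int\phi_A(z)e^{-ir\cdot\X_\theta}dz$ and the standard identities
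\begin{gather}
\|A\|_2^2=\frac1{(2\pi)^m}\int|\phi_A|^2dz,\qquad
\|\W_A\|_{L_2}^2=\frac1{(2\pi^2)^m}\int\frac{|\phi_A|^2}{|z|_\times}dz,\label{s:pars}\\
\frac1{(2\pi)^m}\int|z|^2|\phi_A|^2dz=\sum_i\big(\|[\q_i,A]\|_2^2+\|[\p_i,A]\|_2^2\big).\label{s:comm}
\end{gather}
The second identity in Eq.~\eqref{s:pars} is Plancherel's theorem in $r$, so it holds for any function of $z$ and its inverse transform in $r$. For one mode it gives every tomogram half a derivative in $L_2$. This is a form of the bilinear estimate of Ozawa and Tsutsumi~\cite{ozawa}.

The eigenbases of two quadratures of one mode have overlaps of constant modulus $(2\pi|\sin(\theta-\theta')|)^{-1/2}$. Hence
\begin{equation}\label{s:overlap}
\|f(\X_\theta)g(\X_{\theta'})\|_2^2=\frac{\int|f|^2\int|g|^2}{2\pi|\sin(\theta-\theta')|}.
\end{equation}

To obtain Eq.~\eqref{e:fid}, take $m=1$ and $A=\ket\psi\bra\psi$. By Eqs.~\eqref{s:pars} and~\eqref{s:comm}, $|\phi_A|^2/2\pi$ is a probability density with second moment $2V_\psi$. For $\Delta=\hat\rho-\rho$, the Cauchy--Schwarz inequality gives
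\[
|\tr A\Delta|^2\le\frac1{(2\pi)^2}\int|z||\phi_A|^2dz\int\frac{|\phi_\Delta|^2}{|z|}dz\le\pi\sqrt{2V_\psi}\,\|\W_\Delta\|_{L_2}^2 .
\]

\subsection*{1.2. Bounds Valid for Every State}

\begin{lem}\label{l:univ}
For every state $\rho$, every mode $j$ and $0<\delta\le1$,
\[
\int(1+|z_j|)\frac{|\phi_\rho|^2}{|z|_\times}dz\le C,\qquad
\int_{|z_j|\le\delta}\frac{|\phi_\rho|^2}{|z|_\times}dz\le C\delta,\qquad
\|\W_\rho\|_{L_3}\le C .
\]
\end{lem}
\begin{proof}
Split the domain according to the set $I=\{i:|z_i|\le1\}$. For fixed $z_I$, the function $\phi_\rho(z_I,\cdot)$ is the CF of a partial trace of $\rho$ times a unitary. That operator has trace norm at most one, so $\int|\phi_\rho|^2dz_{I^c}\le(2\pi)^m$. The factors $|z_i|^{-1}$ with $i\notin I$ are at most one, and $(1+|z_j|)/|z_j|\le2$ if $j\notin I$. The first two bounds now follow from $\int_{|z_i|\le\delta}|z_i|^{-1}dz_i=2\pi\delta$.

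For the third bound, convexity reduces us to a pure state $\psi$. For one mode put $t=\tan\theta$ and $\psi_t=e^{-it\p^2/2}\psi$. Since $\X_\theta=\cos\theta\,(\q+t\p)$, we have $\W(x|\theta)=|\psi_t(x/\cos\theta)|^2/|\cos\theta|$. Therefore $\iint\W^3dx\,d\theta=\iint_{\mathbb R^2}|\psi_t|^6dx\,dt$. Strichartz's inequality~\cite{strichartz} states that the last integral is at most $C\|\psi\|^6$. So the linear map from $\psi$ to its quadrature wave functions is bounded from $L_2$ to $L_6$. By Minkowski's integral inequality, so is its $m$th tensor power.
\end{proof}

Equation~\eqref{e:noise} follows from the first bound, because $(1-e^{-\gamma^2|z|^2/2})^2\le\gamma|z|\le\gamma\sum_j|z_j|$.

\subsection*{1.3. Failure of Sample Averages}

\begin{proof}[Proof of Theorem~\ref{t:lin}]
Let $w_\alpha$ be the tomogram of the coherent state centered at $\alpha\in\mathbb R^{2m}$. Then $\|w_\alpha\|_{L_2}^2=(2\pi)^{-m/2}$. By Eq.~\eqref{s:pars} and the Riemann--Lebesgue lemma, $\langle w_\alpha,w_{\alpha'}\rangle\to0$ as $|\alpha-\alpha'|\to\infty$. We may assume that the worst-case risk is finite. Then bias and variance are bounded, so $\sup_\alpha\E_\alpha\|g(y)\|^2_{L_2}\le M$ for some finite $M$.

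Draw $\alpha$ from the centered Gaussian law with covariance $L^2$ times the identity. Given one sample $y$, let $\alpha'$ be an independent draw from the posterior. Then
\[
|\E\langle w_\alpha,\hat\W\rangle|^2=|\E\langle\E[w_\alpha|y],g(y)\rangle|^2\le M\,\E\langle w_\alpha,w_{\alpha'}\rangle .
\]
Given $y$, the $m$ components of $\alpha$ conjugate to the measured quadratures retain their prior law. Hence $|\alpha-\alpha'|\to\infty$ in probability as $L\to\infty$, and the right side tends to zero. The average risk is at least $(2\pi)^{-m/2}-2|\E\langle w_\alpha,\hat\W\rangle|$, which proves the claim.
\end{proof}

\section*{S2. Subspace Elimination}

Fix $h\in[1/T,T]^m$ and a state $\rho$. Put $\sigma=\N_h(\rho)$ and $N=T^{5m+3}$. Equation~\eqref{e:K} can be written as
\[
K_y=2^{-m}\int|z|_\times\,e^{-\sum_ih_i^2r_i^2/2}\,e^{ir\cdot x}e^{-ir\cdot\X_\theta}dr,
\]
so the inversion formula gives $\E K_y=\sigma$. We have $|F|\le1$, and two integrations by parts give $|F(u)|\le C/(1+u^2)$. Thus $\|K_y\|\le v^{-2}$. Equation~\eqref{s:pars} also gives $\|\sigma\|_2^2\le\min\{1,v^{-2}\}$.

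\subsection*{2.1. Variance on an Arbitrary Subspace}

\begin{lem}\label{l:box}
Let $P_y$ be the spectral projection of $\X_\theta$ for a box with sides $h_1,\dots,h_m$, whose position is any measurable function of $y$. Let $\Pi$ be a projection of finite rank $k$. Then
\[
\text{(a)}\ \ \E\|P_y\Pi P_y\|_2^2\le C\ell^mv^2k,\qquad\qquad
\text{(b)}\ \ \E\tr(\Pi P_y)\le C\ell^{m/2}v\sqrt k\quad\text{if }k\le N .
\]
\end{lem}
\begin{proof}
Let $y'$ be an independent copy of $y$, and put $s_i=|\sin(\theta_i-\theta_i')|$. Given $y$, the $s_i$ are independent. For $0<\delta\le1$ they satisfy $\Pr(s_i<\delta)\le\delta$ and $\E[s_i^{-1}1_{s_i\ge\delta}]\le C\log(e/\delta)$. Applying Eq.~\eqref{s:overlap} in each mode gives
\[
\|P_yP_{y'}\|_2^2=\prod_i\frac{h_i^2}{2\pi s_i},\qquad\|P_yP_{y'}\|^2\le\prod_i\min\Big\{1,\frac{h_i^2}{2\pi s_i}\Big\}.
\]
These expressions do not depend on the positions of the boxes.

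(a) The map $\mathcal P_y(A)=P_yAP_y$ is an orthogonal projection on the space of Hilbert--Schmidt operators, and $\|\mathcal P_y\mathcal P_{y'}\|\le\|P_yP_{y'}\|^2$. For square-integrable operator-valued functions $f$, define $\mathcal Af=\E\,\mathcal P_yf(y)$. Then $\mathcal A\mathcal A^\dagger=\E\mathcal P_y$, while $\mathcal A^\dagger\mathcal A$ has integral kernel $\mathcal P_y\mathcal P_{y'}$. Schur's test gives
\[
\|\E\mathcal P_y\|=\|\mathcal A^\dagger\mathcal A\|\le\sup_y\E_{y'}\|P_yP_{y'}\|^2\le\prod_i(T^{-2}+Ch_i^2\ell)\le C\ell^mv^2,
\]
where we split each factor at $s_i=T^{-2}\le h_i^2$. Finally, $\E\|P_y\Pi P_y\|_2^2=\langle\Pi,(\E\mathcal P_y)\Pi\rangle\le k\|\E\mathcal P_y\|$.

(b) Assume $k\ge1$. Put $S=\E P_y$, $u=\|S\Pi\|_2$ and $\delta=\min\{1,v^2/k\}$, so that $\log(e/\delta)\le C\ell$. We have $u^2=\E\tr(\Pi P_yP_{y'})$. The event $\min_is_i<\delta$ contributes at most $m\delta k\le mv^2$ in modulus. On its complement we use
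\[
|\tr(\Pi P_yP_{y'})|\le\|P_yP_{y'}\|_2\,\|P_{y'}\Pi P_y\|_2,\qquad\E\|P_{y'}\Pi P_y\|_2^2=\|\Pi S\Pi\|_2^2\le u^2 .
\]
The Cauchy--Schwarz inequality gives $u^2\le mv^2+C\ell^{m/2}vu$. Hence $u\le C\ell^{m/2}v$, and $\tr(\Pi S)\le\sqrt k\,u$ finishes the proof.
\end{proof}

\begin{lem}\label{l:var}
There is a constant $C_0$ such that every projection $\Pi$ of rank $k\le N$ satisfies
\[
\E\|\Pi K_y\Pi\|_2^2\le a(k):=C_0\,\ell^m\min\{v^{-2}k,\ v^{-3}\sqrt k\}.
\]
The first of the two bounds holds for every finite $k$.
\end{lem}
\begin{proof}
For $j\in\mathbb Z^m$, let $P_{y,j}$ be the projection for the box $x+\prod_ih_i[j_i,j_i+1)$. These projections commute with $K_y$ and sum to the identity. The decay of $F$ gives $\|P_{y,j}K_y\|\le v^{-2}c_j$, where $c_j=C\prod_i(1+j_i^2)^{-1}$ is summable. By H\"older's inequality,
\[
\|\Pi P_{y,j}K_yP_{y,j}\Pi\|_2\le v^{-2}c_j\|\Pi P_{y,j}\|_4^2=v^{-2}c_j\|P_{y,j}\Pi P_{y,j}\|_2 .
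\]
Summing over $j$ with Minkowski's inequality and Lemma~\ref{l:box}(a) gives the first bound. For the second, apply Lemma~\ref{l:box}(b) to $\|\Pi K_y\Pi\|_2^2\le\tr(\Pi K_y^2)\le v^{-4}\sum_jc_j^2\tr(\Pi P_{y,j})$.
\end{proof}

\subsection*{2.2. The First Subspace}

The next lemma takes the place of an energy cutoff.

\begin{lem}\label{l:init}
The projection $\Pi_0$, built from $n\le T$ samples, satisfies $\E\|(1-\Pi_0)\sigma\|_2^2\le(6+m)/(nv^2)$.
\end{lem}
\begin{proof}
Write $b=v^{-2}$, $B_l=|K_{y_l}|^{1/2}$ and $\hat S=n^{-1}\sum_lB_l^2$. Let $\Pi$ be the spectral projection of $\hat S$ above $2b/n$.

We first bound its rank. Away from zero, $n\hat S$ is unitarily equivalent to the block Gram operator $(B_lB_{l'})_{l,l'}$. The block diagonal of this operator has norm at most $b$. On the spectral subspace above $2b$, the compression of the off-diagonal part is therefore at least $b$. By Eq.~\eqref{s:overlap},
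\[
\operatorname{rank}\Pi\le b^{-2}\sum_{l\ne l'}\|B_lB_{l'}\|_2^2\le Cv^2\sum_{l\ne l'}\prod_i\frac1{|\sin(\theta_{l,i}-\theta_{l',i})|}.
\]
With probability at least $1-m/T$, all these sines are at least $T^{-3}$. The rank is then at most $CT^{5m+2}\le N$, so $\Pi_0=\Pi$. The complementary event contributes at most $mb/T$ to the expected error.

Next we bound $\|(1-\Pi)\sigma\|_2$ by Maurey's empirical method~\cite{pisier}. For square-integrable vector-valued functions $f$, put $\mathcal Bf=\E|K_y|^{1/2}f(y)$. Then $\mathcal B\mathcal B^\dagger=\E|K_y|\ge\sigma$. By Douglas's lemma~\cite{douglas}, this inequality implies $\sigma^{1/2}=\mathcal B\mathcal C$ for some contraction $\mathcal C$. The Hilbert--Schmidt map $\mathcal C\sigma^{1/2}$ is given by an operator-valued function $G(y)$ with
\[
\E\|G(y)\|_2^2\le1,\qquad\E\,|K_y|^{1/2}G(y)=\sigma .
\]
So $\tilde\sigma=n^{-1}\sum_lB_lG(y_l)$ satisfies $\E\|\tilde\sigma-\sigma\|_2^2\le b/n$. Writing $\tilde\sigma$ as a block row times a block column gives
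\[
\|(1-\Pi)\tilde\sigma\|_2^2\le\|(1-\Pi)\hat S(1-\Pi)\|\cdot\frac1n\sum_l\|G(y_l)\|_2^2 .
\]
The first factor is always at most $2b/n$. Hence $\E\|(1-\Pi)\sigma\|_2^2\le2b/n+4b/n$.
\end{proof}

\subsection*{2.3. One Round of Elimination}

Set
\begin{gather*}
J=\lceil\log_2N\rceil,\qquad n=\lfloor T/(J+2)\rfloor,\qquad\Lambda=\log(2NT),\qquad T'=\frac{T}{C_1\ell^{m+2}},\\
\lambda=\min\{(v^2T')^{-1/2},(v^3T')^{-2/3}\},\qquad t=\frac{\Lambda}{\lambda n}.
\end{gather*}
If $\lambda>1$ we output $\hat\sigma=0$, which satisfies Theorem~\ref{t:core}. So assume $\lambda\le1$. Since $T$ is large, we also have $T'\ge1$. Whichever term attains the minimum, $\lambda\ge1/(v^2T')$ and $a(1/\lambda)\le C_0\ell^m\lambda T'$. As $J,\Lambda\le C\ell$, a large enough constant $C_1$ ensures
\begin{equation}\label{s:par}
tv^{-2}\le\tfrac12,\qquad\frac1{nv^2}\le\lambda,\qquad a(k)\le a(1/\lambda)(1+\lambda k)\le\frac{\lambda n}{8\Lambda}(1+\lambda k)\quad\text{for all }k .
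\end{equation}

\begin{lem}\label{l:round}
Let $k_j=\operatorname{rank}\Pi_j$ and $Q_j=\Pi_{j-1}-\Pi_j$. Conditionally on all earlier batches,
\[
\E\|Q_j\sigma\|_2^2\le4\lambda,\qquad\E k_j\le\frac{k_{j-1}}2+\frac5{4\lambda}.
\]
\end{lem}
\begin{proof}
We work on the range of $\Pi=\Pi_{j-1}$, of dimension $k\le N$. Let $M_l=\Pi K_{y_l}\Pi$, with mean $\sigma_\Pi=\Pi\sigma\Pi$. Let $\bar M$ and $V$ be the batch averages of $M_l$ and $M_l^2$.

We use a second-order exponential bound, in the spirit of Ref.~\cite{minsker}. For $|u|\le\frac12$ one has $e^{u-u^2}\le1+u$. Since $t\|M_l\|\le\frac12$, operator monotonicity of the logarithm gives
\[
\log\E\,e^{\pm tM_l-t^2M_l^2}\le\log(1\pm t\sigma_\Pi)\le\pm t\sigma_\Pi .
\]
Lieb's concavity theorem implies $\E\tr e^{H+Y}\le\tr e^{H+\log\E e^Y}$ for a fixed Hermitian matrix $H$ and a random Hermitian matrix $Y$~\cite{tropp}. Applying this $n$ times yields
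\[
\E\tr\exp\big(nt\,[\pm(\bar M-\sigma_\Pi)-tV]\big)\le k .
\]
Recall that $nt\lambda=\Lambda$. By Markov's inequality, outside an event of probability $2ke^{-\Lambda}\le1/T$, both inequalities $\pm(\bar M-\sigma_\Pi)\le tV+\lambda$ hold. With $U=\bar M+tV$, they read
\[
\sigma_\Pi\le U+\lambda,\qquad U\le\sigma_\Pi+2tV+\lambda .
\]

The projection $\Pi_j$ is the spectral projection of $U$ above $2\lambda$. The first inequality thus gives $\|Q_j\sigma Q_j\|\le3\lambda$. Because $\sigma$ is a state,
\[
\|Q_j\sigma\|_2^2\le\|Q_j\sigma^{1/2}\|^2\,\|\sigma^{1/2}\|_2^2=\|Q_j\sigma Q_j\|\le3\lambda .
\]
The exceptional event adds at most $v^{-2}/T\le\lambda$ to the expectation.

Tracing the second inequality against $\Pi_j$ gives $2\lambda k_j\le1+2t\tr V+\lambda k_j$. Lemma~\ref{l:var} says that $\E\tr V\le a(k)$. On the exceptional event we use $k_j\le k$. By Eq.~\eqref{s:par},
\[
\E k_j\le\frac1\lambda+\frac{2\Lambda a(k)}{\lambda^2n}+\frac kT\le\frac1\lambda+\frac{1+\lambda k}{4\lambda}+\frac k4 .\qedhere
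\]
\end{proof}

\subsection*{2.4. Total Estimation Error}

\begin{proof}[Proof of Theorem~\ref{t:core}]
Iterating Lemma~\ref{l:round} gives $\E k_J\le2^{-J}N+5/(2\lambda)\le4/\lambda$. The last batch is independent of $\Pi_J$, so Lemma~\ref{l:var} and Eq.~\eqref{s:par} give
\[
\E\|\hat\sigma-\Pi_J\sigma\Pi_J\|_2^2\le\E a(k_J)/n\le\lambda .
\]
The projections $1-\Pi_0,Q_1,\dots,Q_J$ are mutually orthogonal and sum to $1-\Pi_J$. By Lemmas~\ref{l:init} and~\ref{l:round},
\[
\E\|\sigma-\Pi_J\sigma\Pi_J\|_2^2\le2\E\|(1-\Pi_J)\sigma\|_2^2\le2(6+m+4J)\lambda .
\]
The risk is thus at most $C\ell\lambda$. The theorem follows because $1+2(m+2)/3\le m+2$.
\end{proof}

\section*{S3. Estimation of Tomograms, States and Trace Characteristics}

We will use the following \emph{projection step}. Suppose the target lies in a known subset of a separable Hilbert space. Fix a dense sequence in that subset. Replace the estimate by the first element whose distance to it is within $1/T$ of the infimum. An error $e$ then becomes at most $2e+1/T$.

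\subsection*{3.1. The Tomogram}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
Let each $h_i$ range over the powers of two in $[1/T,T]$. To the vector $h$ attach the cell $\Omega_h=\{z:\frac12<h_i|z_i|\le1\text{ for all }i\}$. There are at most $C\ell^m$ cells, and they are disjoint. For each cell compute $\hat\sigma_h$ as in Theorem~\ref{t:core}, using the same data every time. Put
\[
\hat\phi(z)=e^{\sum_ih_i^2|z_i|^2/2}\,\phi_{\hat\sigma_h}(z)\quad\text{for }z\in\Omega_h,
\]
and put $\hat\phi=0$ outside the cells. On $\Omega_h$ the exponential is at most $e^{m/2}$, and $|z|_\times^{-1}\le2^mv$. Therefore
\[
\E\int_{\Omega_h}\frac{|\hat\phi-\phi_\rho|^2}{|z|_\times}dz\le Cv\,\E\|\hat\sigma_h-\N_h(\rho)\|_2^2\le\frac{C\ell^{m+2}}{\sqrt T}.
\]
Outside the cells, some $|z_j|$ is at most $1/T$ or at least $T/2$. By Lemma~\ref{l:univ}, this region contributes at most $C/T$.

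Let $\hat\W$ be the inverse Fourier transform of $\hat\phi$ in $r$. By Eq.~\eqref{s:pars}, it satisfies the bound~\eqref{e:main} for $p=2$. The projection step onto the set of tomograms gives a state $\hat\rho$ with the same bound.

The difference $f=\W_{\hat\rho}-\W_\rho$ has $\|f\|_{L_1}\le2$, and $\|f\|_{L_3}\le C$ by Lemma~\ref{l:univ}. H\"older's inequality gives
\[
\|f\|_{L_p}^p\le\|f\|_{L_1}^{2-p}\|f\|_{L_2}^{2(p-1)}\quad(1\le p\le2),\qquad
\|f\|_{L_p}^p\le\|f\|_{L_2}^{2(3-p)}\|f\|_{L_3}^{3(p-2)}\quad(2\le p\le3).
\]
Jensen's inequality now yields Eq.~\eqref{e:main} for all $1\le p\le3$.
\end{proof}

\subsection*{3.2. The Density Operator of a Lossy State}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:hs}]
If $h^{2m}T<1$, then $\epsilon_T(h)=1$ and any fixed element of $\G_h$ suffices. Otherwise apply Theorem~\ref{t:core} with all bandwidths equal to $h'=h/(2\sqrt\ell)\ge1/T$. On the ball $|z|\le1/h'$, divide $\phi_{\hat\sigma}$ by the smoothing factor, which is at least $e^{-1/2}$ there. Outside the ball, set the estimate to zero.

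The ball contributes at most $C\ell^C\epsilon_T(h)$ to the risk. Its complement contributes at most
\[
\int_{|z|>1/h'}e^{-h^2|z|^2}dz\le Ch^{-2m}e^{-2\ell}\le C/T\le C\epsilon_T(h).
\]
Finish with the projection step onto $\G_h$.
\end{proof}

\subsection*{3.3. Trace Characteristics}

\begin{proof}[Proof of Theorem~\ref{t:trace}]
We apply a one-step correction, as is usual for smooth functionals~\cite{bickel}. From half of the samples of $\rho_j$, construct $\hat\rho_j\in\G_h$ as in Theorem~\ref{t:hs}. Put $\Delta_j=\rho_j-\hat\rho_j$ and $A_j=\hat\rho_{j+1}\cdots\hat\rho_d\hat\rho_1\cdots\hat\rho_{j-1}$. Define
\[
f_A(y)=2^{-m}\int|z|_\times\,\phi_A(-z)\,e^{ir\cdot x}dr,\qquad
\hat\Phi=\sum_{j=1}^d\overline{f_{A_j}}-(d-1)\tr(\hat\rho_1\cdots\hat\rho_d),
\]
where the $j$th average uses the other half of the samples of $\rho_j$. The inversion formula gives $\E_\rho f_A=\tr(A\rho)$.

Condition on the $\hat\rho_j$. Telescoping twice shows that $\Phi-\E\hat\Phi$ is a sum over $j<k$ of traces of products. Each product contains $\Delta_j$, $\Delta_k$ and $d-2$ states. The conditional bias is thus at most $\sum_{j<k}\|\Delta_j\|_2\|\Delta_k\|_2$. The $\Delta_j$ are independent, so its mean square is at most $C_d\ell^C\epsilon_T(h)^2$.

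For the variance, Fourier inversion shows that every $\rho\in\G_h$ has $\W_\rho\le h^{-m}$. By Plancherel's theorem,
\begin{equation}\label{s:varf}
\E_\rho|f_A|^2\le Ch^{-m}\int|z|_\times|\phi_A|^2dz .
\end{equation}
We have $\|A_j\|_2\le1$. The CF of a product is a twisted convolution, so $|\phi_{AB}|\le(2\pi)^{-m}|\phi_A|*|\phi_B|$. Hence
\begin{equation}\label{s:decay}
|\phi_{A_j}(z)|\le C_d\,h^{-2m(d-2)}\exp\Big(-\frac{h^2|z|^2}{2(d-1)}\Big).
\end{equation}
Split the integral in Eq.~\eqref{s:varf} at $|z|=C_d'h^{-1}\sqrt{\log(e/h)}$, with $C_d'$ large. Use $\|A_j\|_2\le1$ inside the ball and Eq.~\eqref{s:decay} outside. This gives $\E|f_{A_j}|^2\le C_dh^{-2m}\log^{m/2}(e/h)$ and proves the stated bound.

Now let the detector add noise of variance $\gamma^2$, and let constants depend on $h$, $\gamma$ and $d$. The data are ideal samples of $\N_\gamma(\rho_j)\in\G_h$, which we estimate with risk $\tilde O(T^{-2/3})$. Multiply the estimated CF by $e^{\gamma^2|z|^2/2}1_{|z|\le R}$, where $e^{(h^2+\gamma^2)R^2}=T^{2/3}$, and project onto $\G_h$. Then
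\[
\E\|\Delta_j\|_2^2=\tilde O\big(e^{\gamma^2R^2}T^{-2/3}+e^{-h^2R^2}\big)=\tilde O\big(T^{-2h^2/(3h^2+3\gamma^2)}\big).
\]
This is $o(T^{-1/2})$ when $3\gamma^2<h^2$, so the mean square bias is $o(1/T)$. Inserting the factor $e^{\gamma^2|r|^2/2}$ in $f_A$ keeps it unbiased. The integrand in Eq.~\eqref{s:varf} gains a factor $e^{\gamma^2|z|^2}$. By Eq.~\eqref{s:decay}, the integral stays uniformly bounded when $(d-1)\gamma^2<h^2$.
\end{proof}

\section*{S4. Lower Bounds}

We use the packing method, as in finite-dimensional tomography~\cite{haah}, with Fano's inequality in the following form. Suppose that every fixed guess succeeds with prior probability at most $e^{-H}$. If the data have mutual information $I$ with the parameter, then any procedure succeeds with probability at most $(I+\log2)/H$.

\subsection*{4.1. An Orthonormal System Localized in Phase Space}

Fix a smooth real function $g$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}g(x-j)^2=1$. The functions $e^{2\pi ikx}g(x-2j)$, $(j,k)\in\mathbb Z^2$, are orthonormal. Let $e_u$, $u\in\mathbb Z^{2m}$, be their $m$-fold tensor products. Write $e_u(y)$ for the wave function of $e_u$ in the eigenbasis of $\X_\theta$, evaluated at $x$. Partition $\mathbb Z^{2m}$ into cubes of side $R$, which we call blocks.

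\begin{lem}\label{l:basis}
(a) For every block and every $y$, $\sum_{u\in\mathrm{block}}|e_u(y)|^2\le CR^m$.

(b) Let $\Delta$ be a Hermitian finite linear combination of operators $\ket{e_u}\bra{e_{u'}}$, each with $u$ and $u'$ in a common block. Then $\int|z|^2|\phi_\Delta|^2dz\le CR^2\int|\phi_\Delta|^2dz$.
\end{lem}
\begin{proof}
(a) It suffices to treat one mode. Phase rotations of $g$ form a bounded family of Schwartz functions, so
\[
|e_{j,k}(y)|^2\le C(1+|x-2j\cos\theta-2\pi k\sin\theta|)^{-4}.
\]
One of $|\cos\theta|$ and $|\sin\theta|$ is at least $2^{-1/2}$. The sum over the corresponding index is at most $C$, and the other index takes $R$ values.

(b) Let $q(u)$ be the displacement of $e_u$ along $\q_i$, and let $\bar q(u)$ be the average of $q$ over the block of $u$. Define
\[
Ye_u=(\q_i-\bar q(u))e_u=(\q_i-q(u))e_u+(q(u)-\bar q(u))e_u .
\]
The vectors $(\q_i-q(u))e_u$ are lattice displacements of one Schwartz function. They therefore form a Bessel sequence~\cite{grochenig}, which means that the first term defines an operator of norm at most $C$. The second term is diagonal with norm at most $CR$. Since $\bar q$ is constant on blocks, $[\q_i,\Delta]=Y\Delta-(Y\Delta)^\dagger$. Hence $\|[\q_i,\Delta]\|_2\le CR\|\Delta\|_2$. The same argument applies to $\p_i$, and Eq.~\eqref{s:comm} concludes the proof.
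\end{proof}

\subsection*{4.2. The Tomogram}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:main}]
Putting $m-1$ modes in the vacuum changes $L_p$ distances by a constant factor, so we take $m=1$.

\emph{The case $1\le p\le2$.} Take one block, with $D=R^2$ elements. For $s\in\{\pm1\}^D$, let $\psi_s=D^{-1/2}\sum_us_ue_u$, with tomogram $\W_s$. The density $w(y)=D^{-1}\sum_u|e_u(y)|^2$ is at most $C/R$ by Lemma~\ref{l:basis}(a). For uniform $s$, Khintchine's inequality gives $\E_s\W_s(y)^3\le Cw(y)^3$. So at least half of the sign vectors satisfy $\|\W_s\|_{L_3}^3\le C/R^2$.

By Hoeffding's inequality, each $\psi_s$ has overlap of modulus above $\frac12$ with a fraction at most $2e^{-D/8}$ of all the $\psi_{s'}$. A greedy choice gives at least $e^{D/8}/4$ vectors that obey the $L_3$ bound and have pairwise overlaps at most $\frac12$.

Let $\Delta$ be the difference of two of these states, and let $f=\W_\Delta$. Then $\|\Delta\|_2^2\ge\frac32$. Equation~\eqref{s:pars}, Lemma~\ref{l:basis}(b) and Jensen's inequality for $u\mapsto u^{-1/2}$ give $\|f\|_{L_2}^2\ge c/R$. By H\"older's inequality,
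\[
\|f\|_{L_p}^p\ge\frac{\|f\|_{L_2}^{2(3-p)}}{\|f\|_{L_3}^{3(2-p)}}\ge cR^{1-p}.
\]
The vectors $\psi_s^{\otimes T}$ lie in a space of dimension $\binom{T+D-1}{T}$. By Holevo's bound, any joint measurement has $I\le T\log(e(1+D/T))$. Take $R=\lceil C_2\sqrt T\rceil$ with $C_2$ large. Fano's inequality then shows that $s$ is misidentified with probability at least $\frac12$. Decoding to the nearest tomogram shows that the risk is at least $cR^{1-p}\ge cT^{-(p-1)/2}$.

\emph{The case $p\ge2$.} Let $\zeta\ge\sqrt T$. Compare the squeezed vacuum with $\mathrm{Var}\,\q=1/(2\zeta^2)$ and its translate by $1/\zeta$ along $\q$. At phase $\theta$, the two tomograms are Gaussians of variance $(\zeta^{-2}\cos^2\theta+\zeta^2\sin^2\theta)/2$ whose means differ by $\zeta^{-1}\cos\theta$. The relative entropy of $T$ samples is
\[
\frac T\pi\int_0^\pi\frac{d\theta}{1+\zeta^4\tan^2\theta}=\frac T{1+\zeta^2}\le1 .
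\]
For $0\le\theta\le\zeta^{-2}$, the width and the shift are both of order $1/\zeta$. The difference $f$ of the tomograms therefore has $\|f\|_{L_p}^p\ge c^p\zeta^{-2}\zeta^{p-1}$. Le Cam's two-point bound gives risk at least $c^p\zeta^{p-3}$, with a smaller $c$. For $p\le3$ take $\zeta=\sqrt T$. For $p>3$ let $\zeta\to\infty$.
\end{proof}

\subsection*{4.3. Lossy States}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:hs}]
The class $\G_h$ grows as $h$ decreases, so we may assume $h^{2m}T\ge1$. Put $R=2\lceil1/h\rceil$ and $D=R^{2m}/2$. We will choose positive integers $k\le D$ and $\beta\le T^C$ at the end.

\emph{The family of states.} Take the $B=\beta^{2m}$ blocks that tile the cube of side $L=\beta R$ at the origin. Label the $2D$ vectors of block $a$ as $e_{a1},\dots,e_{aD},f_{a1},\dots,f_{aD}$. For a uniform vector $s$ of $M=BkD$ signs, define
\[
\psi_{ab}=\frac1{\sqrt2}\Big(f_{ab}+\frac1{\sqrt D}\sum_{j=1}^Ds_{abj}e_{aj}\Big),\qquad
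\sigma_s=\frac1{Bk}\sum_{a=1}^B\sum_{b=1}^k\ket{\psi_{ab}}\bra{\psi_{ab}} .
\]
Let $\tau$ be the mixture of coherent states whose centers follow, independently in each mode, the isotropic planar Cauchy law of scale $L$. Its tomogram satisfies
\[
\W_\tau(x|\theta)\ge c\,\omega(x),\qquad\omega(x)=\prod_i\frac1{L(1+x_i^2/L^2)} .
\]
The hard states are $\rho_s=\N_h\big((\tau+\sigma_s)/2\big)\in\G_h$.

\emph{Separation.} We have $\bra{e_{aj}}\sigma_s\ket{f_{ab}}=s_{abj}/(2Bk\sqrt D)$. By Lemma~\ref{l:basis}(b) and Jensen's inequality, $\N_h$ multiplies $\|\sigma_s-\sigma_{s'}\|_2^2$ by a factor of at least $e^{-Ch^2R^2}\ge c$. With $d_H$ the Hamming distance, it follows that
\begin{equation}\label{s:sep}
\|\rho_s-\rho_{s'}\|_2^2\ge\frac c{Bk}\cdot\frac{d_H(s,s')}M .
\end{equation}

\emph{Information at one phase.} Let $\bar\W=\E_s\W_{\sigma_s}$ and
\[
\chi_\theta(s)=\int\frac{(\W_{\sigma_s}-\bar\W)^2(x|\theta)}{\omega(x)}\,dx .
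\]
The channel $\N_h$ adds independent Gaussian noise to the outcomes, which cannot increase relative entropy. Bounding relative entropy by the $\chi^2$ divergence, the outcome laws of $\rho_s$ and $\E_s\rho_s$ at phase $\theta$ have relative entropy at most $C\chi_\theta(s)$.

Put $w_a(y)=D^{-1}\sum_j|e_{aj}(y)|^2$, which is at most $CR^{-m}$ by Lemma~\ref{l:basis}(a). The sum $\xi=D^{-1/2}\sum_js_{abj}e_{aj}(y)$ has $\E|\xi|^2=w_a$ and $\E|\xi|^4\le3w_a^2$. Thus
\[
\mathrm{Var}_s|\psi_{ab}(y)|^2\le Cw_a\big(|f_{ab}(y)|^2+w_a\big)\le CR^{-m}\,\E_s|\psi_{ab}(y)|^2 .
\]
The $\psi_{ab}$ are independent, so $\mathrm{Var}_s\W_{\sigma_s}(y)\le CR^{-m}\bar\W(y)/(Bk)$. The function $\bar\W$ is a convex combination of the densities $|e_u(y)|^2$. Their displacements are at most $CL$, so $\int\bar\W/\omega\,dx\le CL^m$. Since $(L/R)^m=\sqrt B$,
\begin{equation}\label{s:chi}
\E_s\chi_\theta(s)\le\frac C{k\sqrt B}\qquad\text{for every }\theta .
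\end{equation}

\emph{Adaptive phases.} The Bonami inequality states that a real polynomial $P$ of degree at most two in uniform signs has $(\E P^{2j})^{1/(2j)}\le(2j-1)(\E P^2)^{1/2}$~\cite{odonnell}. Apply it to $P=\W_{\sigma_s}(y)-\bar\W(y)$ and integrate over $x$ with Minkowski's inequality. This gives $(\E_s\chi_\theta^j)^{1/j}\le4j^2\,\E_s\chi_\theta$.

The phase rotations of the $e_u$, and their derivatives in $\theta$, have Schwartz seminorms bounded polynomially in $L\le T^C$. So $\chi_\theta(s)$ is Lipschitz in $\theta$ with constant $T^C$, uniformly in $s$. Hence there is a grid of $T^C$ phases on which the maximum of $\chi_\theta(s)$ is within $1/(k\sqrt B)$ of the supremum. Taking $j=\lceil\ell\rceil$ and using Eq.~\eqref{s:chi}, we obtain $\E_s\sup_\theta\chi_\theta(s)\le C\ell^2/(k\sqrt B)$.

Now compare an adaptive protocol run on $\rho_s$ with the same protocol run on copies of $\E_s\rho_s$. The mutual information is at most the average relative entropy between the two records. By the chain rule,
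\[
I\le\frac{C\ell^2T}{k\sqrt B}.
\]

\emph{Choice of parameters.} Let $T''=C_3\ell^2T$ with $C_3$ large, and suppose that $k^2B^{3/2}D\ge T''$. Then $I\le M/32$ and $M\ge32$. A Hamming ball of radius $M/4$ has probability at most $e^{-M/8}$. By Fano's inequality, any guess $\hat s$ has $d_H(\hat s,s)>M/4$ with probability at least $\frac12$. Decoding an estimator to the nearest $\rho_s$ and using Eq.~\eqref{s:sep}, its risk is at least $c/(Bk)$.

If $T''\le D^3$, take $\beta=1$ and $k=\lceil\sqrt{T''/D}\,\rceil\le D$. The risk is then at least $c\min\{1,\sqrt{D/T''}\}$. If $T''>D^3$, take $k=D$ and $\beta=\lceil(T''/D^3)^{1/(3m)}\rceil$. The risk is then at least $cD\,(T'')^{-2/3}$. Since $D\ge h^{-2m}$, both bounds are at least $c\,\ell^{-4/3}\epsilon_T(h)$.
\end{proof}

\end{document}
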